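\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\cH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\T}{\mathcal T}
\newcommand{\Tb}{\overline{\mathcal T}}
\newcommand{\mm}{\mathsf m}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
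\newcommand{\cc}{\mathsf c}
\newcommand{\rr}{\mathsf r}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Erg}{Erg}

\begin{document}

\title[Nonnegatively Curved Random Walks]{Nonnegatively Curved Random Walks in Hilbert Spaces and Critical Closed Loop Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We develop the ergodic theory of random walks of nonnegative Ollivier--Ricci curvature on closed convex subsets of a separable Hilbert space, without compactness, irreducibility or moment assumptions. We prove an alternative. Either the walk spends a vanishing fraction of its time in every bounded set, or it has an invariant probability measure and, from every starting point, its empirical measures converge weakly and almost surely to a random ergodic one. The result extends to uniformly convex Banach spaces and to Hadamard spaces. For the walks generated by splitting methods, the ergodic measures are translates of one another and the last iterate converges in law. These are Markov chain counterparts of the theorems of Browder, Baillon and Opial. As an application, we determine the long-run behavior of the constant step stochastic forward--backward algorithm with decision-dependent distributions, up to and including the critical sensitivity. Beyond that value, invariant measures may fail to exist.
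\end{abstract}

\maketitle

\section{Introduction}

In many learning and decision problems, the data react to the decision. Following the work on performative prediction \cite{Perdomo,Mendler,DX}, one models this by a family of distributions $(\mm_x)$ indexed by the points of a Hilbert space $\cH$, and one looks for an equilibrium
\begin{equation}\label{eq:equilibrium}
0\in A(\bar x)+\E_{\xi\sim\mm_{\bar x}}\big(B(\bar x,\xi)\big).
\end{equation}
Here $A$ is maximal monotone. Typically $A=\partial g$ for a regularizer $g$, and $B=\nabla f$ for a loss $f$. Let $\mu$ be the modulus of strong monotonicity, $\beta$ the Lipschitz constant of $B(x,\cdot)$, and $\tau$ that of $x\mapsto\mm_x$ for the Wasserstein distance $\W_1$. Most of the theory concerns the regime $\rho:=\beta\tau/\mu<1$, both for algorithms \cite{Perdomo,Mendler,DX} and for continuous dynamics \cite{EFA,SEF}. Slightly above $\rho=1$, computing an equilibrium is PPAD-hard \cite{Anagnostides}.

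In practice $\mm_x$ is known through samples, and a basic method for \eqref{eq:equilibrium} is the stochastic forward--backward algorithm
\begin{equation}\tag{SFB}\label{eq:SFB}
X_{n+1}=J_{\eta A}\big(X_n-\eta B(X_n,\xi_n)\big),\qquad \xi_n\sim\mm_{X_n},
\end{equation}
where $J_{\eta A}=(\mathrm{Id}+\eta A)^{-1}$. With a constant step $\eta$, the iterates form a Markov chain and usually keep fluctuating. One then wants to know whether the chain has a stationary regime, and whether it reaches one.

Ennaji, Fadili and Attouch \cite[Section~5]{EFA} observed that a Lipschitz condition in $\W_1$ is a lower bound on the coarse Ricci curvature of Ollivier \cite{Ollivier}, and proposed metric random walk spaces as a framework for \eqref{eq:equilibrium}. They obtained an invariant measure when the curvature is positive, and pointed out that existence otherwise calls for additional assumptions. We apply their viewpoint to the chain \eqref{eq:SFB} itself, whose curvature turns out to be at least $\eta(\mu-\beta\tau)$. The borderline case of \emph{nonnegative} curvature therefore contains the critical closed loop $\rho=1$. It also contains the merely convex problems with a fixed distribution, for which $\mu=\tau=0$.

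For deterministic maps, the step from positive to nonnegative curvature is the step from contractions to nonexpansive maps. Three theorems govern the latter in a Hilbert space. A bounded orbit yields a fixed point (Browder, G\"ohde, Kirk \cite{Browder,GK}). Its averages converge weakly (Baillon \cite{Baillon}). For averaged maps, the orbit itself converges weakly (Opial \cite{Opial}). None of them needs compactness.

For Markov chains, the classical tools do need some. Equicontinuous chains are well understood on compact spaces \cite{Jamison}. On Polish spaces, the existence criterion of Lasota and Szarek \cite{LS} requires a positive frequency of visits to \emph{every} neighborhood of some point. One may use the weak topology if the kernel is weakly continuous \cite{MS}, but even the projection onto a ball is not. Constant step algorithms have been studied as Markov chains in finite dimension \cite{DDB,BHS}. In particular, Hermer, Luke and Sturm \cite{HLS} proved convergence in law for i.i.d.\ iterations of averaged maps of $\R^d$ that admit an invariant measure. The closest result in infinite dimension is due to Naldi and Savar\'e \cite{NS}. They proved an Opial property for the quadratic Wasserstein space over $\cH$, and deduced fixed point and convergence results for $\W_2$-nonexpansive maps on sets of measures. Closed loop chains are in general not even Lipschitz for $\W_2$ (see Example~\ref{ex:bernoulli}), and convergence of laws does not describe the single trajectory that one observes.

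In this paper we prove counterparts of all three theorems under nonnegative curvature, including an almost sure ergodic theorem from every starting point.

\subsection{Statement of the problem}
Let $(\X,d)$ be a complete separable metric space and $\pp=(\pp_x)_{x\in\X}$ a family of probability measures on $\X$. We write $(X_n)_{n\ge0}$ for the Markov chain with transition kernel $\pp$ and an arbitrary initial law. We study the existence of invariant measures, the laws of $X_n$, and the empirical measures
\[
L_n=\frac1n\sum_{k=0}^{n-1}\delta_{X_k}.
\]
The following two assumptions are in force in Sections~\ref{sec:prelim}--\ref{sec:parallel}.

\begin{assumption}[Nonnegative curvature]\label{ass:curv}
$\W_1(\pp_x,\pp_y)\le d(x,y)$ for all $x,y\in\X$.
\end{assumption}

Here $\W_1$ is the infimum of $\E\,d(X,Y)$ over couplings, so the measures $\pp_x$ need not have any moment. The assumption says that the curvature $\kappa(x,y)=1-\W_1(\pp_x,\pp_y)/d(x,y)$ is nonnegative.

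\begin{assumption}[Unique asymptotic centers]\label{ass:center}
If $(x_n)$ is a sequence such that $t(z)=\lim_n d(x_n,z)$ exists in $\R$ for all $z\in\X$, then $t$ has exactly one minimizer.
\end{assumption}

\begin{example}\label{ex:spaces}
\begin{enumerate}[1.]
\item We speak of the \emph{Hilbert case} when $\X$ is a nonempty closed convex subset of a real separable Hilbert space $\cH$. If $y\in\X$ is a weak cluster point of $(x_n)$, then
\begin{equation}\label{eq:hilberttype}
t(z)^2=\|z-y\|^2+t(y)^2,
\end{equation}
so Assumption~\ref{ass:center} holds.
\item It also holds for closed convex subsets of separable uniformly convex Banach spaces \cite{Edelstein72}, for separable Hadamard spaces \cite[Chapter~3]{Bacak}, and for spaces whose closed balls are compact.
\end{enumerate}
\end{example}

\subsection{Contributions and organization of the paper}
Section~\ref{sec:prelim} introduces a compactification of $\X$ and a transport cost on it. Section~\ref{sec:main} contains the two main results. By Theorem~\ref{thm:existence}, an invariant probability measure exists as soon as \emph{one} ball, of any radius, is visited with positive upper frequency. By Theorem~\ref{thm:ergodic}, $L_n$ then converges almost surely to a random ergodic measure, for every initial law. In Section~\ref{sec:parallel} we show that, for a class of walks containing the splitting methods, the ergodic measures are translates of a single one and $X_n$ converges in law (Theorem~\ref{thm:splitting}). Section~\ref{sec:application} applies these results to \eqref{eq:SFB} and to a continuous dynamic for $\rho\le1$, and shows that the range is exact for \eqref{eq:SFB}. Section~\ref{sec:comments} discusses the assumptions and some open questions.

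\section{Notation and preliminaries}\label{sec:prelim}

We denote by $\cP(E)$ the Borel probability measures on $E$. Narrow convergence means convergence against bounded continuous functions. The standard results that we use are stated in the appendices.

\subsection{Random walks and couplings}
Set $\nu\star\pp=\int\pp_x\dd\nu(x)$ and $P\phi(x)=\int\phi\dd\pp_x$. A measure $\pi$ is invariant if $\pi\star\pp=\pi$. We write $\Erg$ for the set of ergodic invariant probability measures, and $S_\pi=\supp\pi$.

A \emph{nonexpansive coupling} is a Markov kernel $\qq$ on $\X\times\X$ such that $\qq_{x,y}$ has marginals $\pp_x$ and $\pp_y$, and $\int d\dd\qq_{x,y}\le d(x,y)$. One exists by Assumption~\ref{ass:curv} and Theorem~\ref{thm:OT}. If $(X_n,Y_n)$ is a chain with kernel $\qq$, then each component is a $\pp$-chain for the joint filtration. Given the initial pair, $d(X_n,Y_n)$ is a nonnegative supermartingale. It therefore has a finite limit almost surely (a.s.).

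For a finite interval $I$ of nonnegative integers, put $L_I=|I|^{-1}\sum_{k\in I}\delta_{X_k}$. We write $L^Y_I$ and $L^Y_n$ for the empirical measures of another chain $Y$. A \emph{sequence of windows} is a deterministic sequence of intervals $I_n$ with $|I_n|\to\infty$.

\subsection{Types and weak convergence}
Identify $x\in\X$ with the function $d(x,\cdot)$, and let $\T$ be the closure of $\X$ in $\R^{\X}$ for pointwise convergence. Its elements are called types, after Krivine and Maurey \cite{KM}. They are nonnegative and $1$-Lipschitz. Let $\Tb=\T\cup\{\infty\}$, where $\infty$ is the constant function. This is a closed subset of $[0,\infty]^\X$ whose elements are determined by their values on a countable dense set. Hence $\Tb$ is compact and metrizable, and $(t,z)\mapsto t(z)$ is continuous on $\Tb\times\X$. We regard $\cP(\X)$ as a subset of the compact space $\cP(\Tb)$.

By Assumption~\ref{ass:center}, each $t\in\T$ has a unique minimizer $\cc(t)$, its center. We put $\rr(t)=\min t$ and $\rr(\infty)=\infty$. The function $\rr$ is upper semicontinuous. The map $\cc:\T\to\X$ has a closed graph, so it is Borel \cite[Theorem~14.12]{Kechris}. To $\Lambda\in\cP(\Tb)$ we associate the measure
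\[
\sigma_\Lambda=\cc_\#(\Lambda|_{\T})
\]
on $\X$, whose mass is $\Lambda(\T)$.

\begin{definition}\label{def:weak}
For $\nu_n,\pi\in\cP(\X)$, we write $\nu_n\wto\pi$ if $\sigma_\Lambda=\pi$ for every cluster point $\Lambda$ of $(\nu_n)$ in $\cP(\Tb)$.
\end{definition}

For Dirac masses this is the $\Delta$-convergence of Lim \cite{Lim}. If closed balls are compact, it is narrow convergence. In the Hilbert case it is convergence in law for the weak topology, as the next lemma shows. We write $\widehat\nu(u)=\int e^{i\langle u,x\rangle}\dd\nu(x)$.

\begin{lemma}\label{lem:hilbert}
In the Hilbert case, $\nu_n\wto\pi$ if and only if $(\nu_n)$ is bounded in probability and $\widehat\nu_n\to\widehat\pi$ pointwise. In that case $\int\phi\dd\nu_n\to\int\phi\dd\pi$ for every bounded, weakly sequentially continuous $\phi$.
\end{lemma}

\begin{proof}
If $t_n\to t$ in $\T$, then by \eqref{eq:hilberttype} the centers $\cc(t_n)$ are bounded and each of their weak cluster points minimizes $t$. So $\cc(t_n)\wto\cc(t)$, and $\phi\circ\cc$ is continuous on $\T$. Boundedness in probability means that no cluster point $\Lambda$ charges $\infty$. Along a subsequence converging to such a $\Lambda$, we get $\int\phi\dd\nu_n\to\int\phi\dd\sigma_\Lambda$. Both claims follow, since characteristic functions determine measures on $\cH$.
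\end{proof}

\subsection{Transportation distance}
Let $\psi(s)=s/(1+s)$, with $\psi(\infty)=1$. Then $\psi\circ d$ is a bounded metric. Its Wasserstein distance $\W_\psi$ metrizes narrow convergence on the separable space $\cP(\X)$.

To account for loss of mass, add to $\X$ an isolated point $\partial$. Put $t(\partial)=\infty$ for all $t\in\Tb$, and $\pp_\partial=\delta_\partial$. For $\Lambda\in\cP(\Tb)$ and $\sigma\in\cP(\X\cup\{\partial\})$, define
\[
\mathcal J(\Lambda,\sigma)=\min_\gamma\int\psi(t(z))\dd\gamma(t,z),
\qquad
\mathcal R(\Lambda)=\int\psi(\rr(t))\dd\Lambda(t),
\]
where $\gamma$ ranges over the couplings of $\Lambda$ and $\sigma$. The cost is bounded and continuous, so $\mathcal J$ is continuous by Theorem~\ref{thm:OT}. It coincides with $\W_\psi$ on $\cP(\X)\times\cP(\X)$.

The next lemma is an Opial property. It is to be compared with that of \cite{NS}, but it needs no moments and allows mass at infinity.

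\begin{lemma}\label{lem:opial}
We have $\mathcal J(\Lambda,\sigma)\ge\mathcal R(\Lambda)$, with equality if and only if $\sigma\ge\sigma_\Lambda$.
\end{lemma}

\begin{proof}
We have $\psi(t(z))\ge\psi(\rr(t))$, with equality exactly when $t=\infty$ or $z=\cc(t)$. A coupling of $\Lambda$ and $\sigma$ carried by such pairs exists if and only if $\sigma\ge\sigma_\Lambda$.
\end{proof}

\section{Random walks of nonnegative curvature}\label{sec:main}

We first construct invariant measures. We then describe the relative position of the ergodic ones, and use it to identify the limit of $L_n$.

\subsection{Existence of invariant measures}
The kernel $\pp$ need not extend continuously to $\Tb$, so the Krylov--Bogoliubov argument does not apply there. The following demiclosedness principle replaces it.

\begin{lemma}\label{lem:demiclosed}
Let $\nu_n\in\cP(\X)$. If $\nu_n$ and $\nu_n\star\pp$ converge in $\cP(\Tb)$ to the same limit $\Lambda$, then $\sigma_\Lambda\star\pp=\sigma_\Lambda$.
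\end{lemma}

\begin{proof}
Let $\sigma=\sigma_\Lambda+\Lambda(\{\infty\})\delta_\partial$. Take an optimal coupling of $\nu_n$ and $\sigma$. Move each pair $(x,y)$ by $\qq_{x,y}$ and each pair $(x,\partial)$ by $\pp_x\otimes\delta_\partial$. Since $\psi$ is concave and increasing, the cost does not increase:
\[
\mathcal J(\nu_n\star\pp,\sigma\star\pp)\le\mathcal J(\nu_n,\sigma).
\]
In the limit, $\mathcal J(\Lambda,\sigma\star\pp)\le\mathcal J(\Lambda,\sigma)=\mathcal R(\Lambda)$. Lemma~\ref{lem:opial} gives $\sigma\star\pp\ge\sigma_\Lambda$. Restricting to $\X$, we get $\sigma_\Lambda\star\pp\ge\sigma_\Lambda$, and these two measures have the same mass.
\end{proof}

The lemma does not require $\nu_n$ and $\nu_n\star\pp$ to be close in a Wasserstein distance. This is what allows us to apply it to empirical measures.

\begin{lemma}\label{lem:martingale}
Almost surely, the sequence $\nu_n=L_n$ satisfies
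\begin{equation}\label{eq:balance}
\int\phi\dd\nu_n-\int\phi\dd(\nu_n\star\pp)\to0\quad\text{for all }\phi\in C(\Tb).
\end{equation}
Every sequence of windows has a subsequence along which the same holds for $\nu_n=L_{I_n}$.
\end{lemma}

\begin{proof}
Let $|\phi|\le1$ and $I=[k,k+l)$. For the measure $L_I$, the difference in \eqref{eq:balance} is
\[
\frac1l\sum_{j\in I}\big(\phi(X_{j+1})-P\phi(X_j)\big)+\frac{\phi(X_k)-\phi(X_{k+l})}{l}.
\]
By the Azuma--Hoeffding inequality, its modulus exceeds $\varepsilon+2/l$ with probability at most $2e^{-l\varepsilon^2/8}$. If $|I_n|\ge n$, we conclude by the Borel--Cantelli lemma and the separability of $C(\Tb)$.
\end{proof}

\begin{theorem}[Existence of invariant measures]\label{thm:existence}
Exactly one of the following holds.
\begin{enumerate}[(a)]
\item The walk $\pp$ has an invariant probability measure.
\item For every initial law, almost surely, $L_n(K)\to0$ for every bounded set $K\subset\X$.
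\end{enumerate}
In particular, (a) holds when $\X$ is bounded.
\end{theorem}

\begin{proof}
If $X_0$ has an invariant law $\pi$, then $\E L_n(K)=\pi(K)$ for every ball $K$. So (a) excludes (b). Suppose that (a) fails. By Lemmas~\ref{lem:demiclosed} and~\ref{lem:martingale}, a.s.\ the measure $\sigma_\Lambda$ is invariant for every cluster point $\Lambda$ of $(L_n)$. It must then be zero, so $L_n\to\delta_\infty$ in $\cP(\Tb)$. The closure in $\Tb$ of a bounded set does not contain $\infty$, and (b) follows.
\end{proof}

As a consequence, the Foster--Lyapunov criterion holds with a bounded set in place of a compact or small set.

\begin{corollary}\label{cor:lyapunov}
Suppose that $PV\le V-1+b\,\mathbf 1_K$ for a Borel function $V:\X\to[0,\infty)$, a constant $b>0$ and a ball $K$. Then $\pp$ has an invariant probability measure.
\end{corollary}

\begin{proof}
Summing the inequality along the chain started at $x$ gives $b\,\E L_n(K)\ge1-V(x)/n$. By dominated convergence, this rules out (b).
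\end{proof}

\subsection{Geometry of ergodic measures}
The next result says that the cost of transporting $L_n$ to an ergodic measure is asymptotically the cost of reaching its support.

\begin{proposition}\label{prop:distance}
Let $\pi\in\Erg$. For every initial law, $d(X_n,S_\pi)$ converges a.s.\ to a finite limit $\ell(\pi)$, and
\begin{equation}\label{eq:distance}
\W_\psi(L_n,\pi)\to\psi(\ell(\pi))\quad\text{a.s.}
\end{equation}
For every sequence of windows, $\W_\psi(L_{I_n},\pi)\to\psi(\ell(\pi))$ in probability.
\end{proposition}

\begin{proof}
Let $h=d(\cdot,S_\pi)$. It is $1$-Lipschitz, so $Ph(x)\le Ph(y)+d(x,y)$. By invariance, $Ph(y)=0$ for $\pi$-almost every $y$, and these points are dense in $S_\pi$. Hence $Ph\le h$, and the supermartingale convergence theorem gives the limit $\ell(\pi)$. Put $H=\psi(\ell(\pi))$. Since $\pi$ is carried by $S_\pi$, every sequence of windows satisfies
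\begin{equation}\label{eq:lower}
\W_\psi(L_{I_n},\pi)\ge\int\psi\circ h\dd L_{I_n}\to H\quad\text{a.s.}
\end{equation}

For the upper bound, let $\E_x$ refer to the chain started at $x$, and set
\[
u(x)=\E_x\limsup_{n\to\infty}\W_\psi(L_n,\pi),
\qquad
v(x)=\limsup_{l\to\infty}\,\sup_{k\ge0}\,\E_x\W_\psi(L_{[k,k+l)},\pi).
\]
We claim that $u,v\le\psi\circ h$. Let $s>h(x)$. The open ball $K$ of center $x$ and radius $s$ has $\pi(K)>0$. Run the coupled chain from $X_0=x$ and $Y_0\sim\pi(\cdot\mid K)$. For every interval $I$,
\begin{equation}\label{eq:triangle}
\W_\psi(L_I,\pi)\le\frac1{|I|}\sum_{j\in I}\psi(d(X_j,Y_j))+\W_\psi(L^Y_I,\pi).
\end{equation}
The terms $\psi(d(X_j,Y_j))$ form a bounded supermartingale. Their expectations, and that of their a.s.\ limit, are at most $\psi(s)$. The law of the path $Y$ has density at most $1/\pi(K)$ with respect to the stationary law. By Theorem~\ref{thm:decomposition}, $L^Y_n\to\pi$ narrowly a.s., and
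\[
\sup_k\E\,\W_\psi(L^Y_{[k,k+l)},\pi)\le\frac1{\pi(K)}\int\E_y\W_\psi(L_l,\pi)\dd\pi(y)\to0\quad\text{as }l\to\infty.
\]
Thus \eqref{eq:triangle} gives $u(x),v(x)\le\psi(s)$, which proves the claim.

We now restart the coupling at a late time $m$. Shifting a window of length $l$ by $m$ steps moves its empirical measure by at most $m/l$ in $\W_\psi$. The Markov property and the reverse Fatou lemma therefore give, for every initial law,
\[
\E\limsup_n\W_\psi(L_n,\pi)=\E\,u(X_m),
\qquad
\limsup_n\E\,\W_\psi(L_{I_n},\pi)\le\E\,v(X_m).
\]
Both right-hand sides are at most $\E\,\psi(h(X_m))$, which tends to $\E H$ as $m\to\infty$. Together with \eqref{eq:lower}, the first relation proves \eqref{eq:distance}. The second shows that the nonnegative gap in the inequality \eqref{eq:lower} tends to zero in $L^1$, which proves the last assertion.
\end{proof}

\begin{corollary}[Ergodic supports are equidistant]\label{cor:equidistant}
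Let $\pi,\pi'\in\Erg$ and $\Delta=\psi^{-1}(\W_\psi(\pi,\pi'))$. Then $d(y,S_\pi)=\Delta$ for every $y\in S_{\pi'}$. Consequently,
\[
|d(x,S_\pi)-d(x,S_{\pi'})|\le\Delta\quad\text{for all }x\in\X.
\]
\end{corollary}

\begin{proof}
Start the chain from $\pi'$. Then $L_n\to\pi'$ narrowly, so $\ell(\pi)=\Delta$ by \eqref{eq:distance}. With $h=d(\cdot,S_\pi)$, we get $h_\#\pi'=\lim_n h_\#L_n=\delta_\Delta$. By continuity, $h=\Delta$ on $S_{\pi'}$. The last assertion follows from the triangle inequality and symmetry.
\end{proof}

\begin{remark}
Distinct ergodic measures of an equicontinuous Markov process are known to have disjoint supports \cite{KSS}. Corollary~\ref{cor:equidistant} is a rigid form of this fact. Related statements for i.i.d.\ nonexpansive maps appear in the work of Hermer, Luke and Sturm \cite{HLS}.
\end{remark}

\subsection{Convergence properties}
We can now prove the almost sure ergodic theorem.

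\begin{theorem}[Ergodic theorem]\label{thm:ergodic}
Suppose that $\pp$ has an invariant probability measure. For every initial law there is a random measure $\Pi\in\Erg$ such that
\[
L_n\wto\Pi\quad\text{almost surely.}
\]
Almost surely, $\Pi$ is the unique minimizer over $\Erg$ of $\pi\mapsto\lim_n d(X_n,S_\pi)$. Moreover, every sequence of windows has a subsequence along which $L_{I_n}\wto\Pi$ a.s.
\end{theorem}

\begin{remark}
Birkhoff's theorem only covers starting points that are typical for an invariant measure. Here the trajectory may stay at a positive distance from the supports of all invariant measures, and $(L_n)$ need not be tight in $\X$. By \eqref{eq:distance}, the convergence is narrow exactly when $d(X_n,S_\Pi)\to0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
By Theorem~\ref{thm:decomposition}, $\Erg$ is nonempty. Let $\nu_n$ denote either $L_n$, or $L_{I_n}$ along a subsequence to be chosen. Apply Proposition~\ref{prop:distance} to a countable $\W_\psi$-dense subset of $\Erg$, and extend its conclusions by Corollary~\ref{cor:equidistant}. After a diagonal extraction in the case of windows, we obtain an event of probability one on which \eqref{eq:balance} holds and
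\begin{equation}\label{eq:allpi}
d(X_n,S_\pi)\to\ell(\pi)<\infty,\qquad\W_\psi(\nu_n,\pi)\to\psi(\ell(\pi))\qquad\text{for all }\pi\in\Erg.
\end{equation}
We fix a trajectory in this event. Let $\Lambda$ be a cluster point of $(\nu_n)$ in $\cP(\Tb)$. By Lemma~\ref{lem:demiclosed}, $\sigma_\Lambda$ is invariant. By \eqref{eq:allpi}, Lemma~\ref{lem:opial} and the continuity of $\mathcal J$,
\begin{equation}\label{eq:J}
\mathcal R(\Lambda)\le\mathcal J(\Lambda,\pi)=\psi(\ell(\pi))<1\quad\text{for all }\pi\in\Erg.
\end{equation}

We claim that for every Borel set $E\subset\T$ with $\Lambda(E)>0$, there are $t\in E$ and $\pi\in\Erg$ such that
\begin{equation}\label{eq:claim}
\mathcal J(\Lambda,\pi)\le\psi(\rr(t)).
\end{equation}
By Lusin's theorem, $E\cap\supp\Lambda$ contains a compact set $E'$ of positive measure on which $\cc$ is continuous. The compact set $\cc(E')$ has positive $\sigma_\Lambda$-measure. By the ergodic decomposition of $\sigma_\Lambda$, it meets $S_\pi$ for some $\pi\in\Erg$. Take $t\in E'$ with $\cc(t)\in S_\pi$. Since $t\in\supp\Lambda$, every neighborhood of $t$ contains $X_k$ for infinitely many $k$. So $X_{k_j}\to t$ in $\T$ along some subsequence, and
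\[
\ell(\pi)=\lim_j d(X_{k_j},S_\pi)\le\lim_j d(X_{k_j},\cc(t))=\rr(t).
\]
With \eqref{eq:J}, this proves \eqref{eq:claim}.

The claim and \eqref{eq:J} show that the set $\{\psi\circ\rr<\mathcal R(\Lambda)\}$ is $\Lambda$-null. But $\mathcal R(\Lambda)$ is the mean of $\psi\circ\rr$. Hence $\psi\circ\rr=\mathcal R(\Lambda)<1$ almost everywhere. In particular $\Lambda(\{\infty\})=0$, so $\sigma_\Lambda$ is a probability measure. Now apply the claim to $E=\{\psi\circ\rr=\mathcal R(\Lambda)\}$. It gives $\pi\in\Erg$ with $\mathcal J(\Lambda,\pi)=\mathcal R(\Lambda)$. By Lemma~\ref{lem:opial}, $\pi=\sigma_\Lambda$, and $\mathcal J(\Lambda,\pi')>\mathcal R(\Lambda)$ for every other $\pi'\in\Erg$.

In view of \eqref{eq:J}, $\sigma_\Lambda$ is the unique minimizer $\Pi$ of $\ell$ over $\Erg$. The function $\ell$ depends neither on $\Lambda$ nor on the windows, so $\nu_n\wto\Pi$. Finally, $\Pi$ is measurable, because a cluster point of $(L_n)$ in the compact metrizable space $\cP(\Tb)$ can be selected measurably.
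\end{proof}

The next corollary extends Baillon's theorem and the Tauberian criterion of Bruck \cite{Bruck}.

\begin{corollary}\label{cor:baillon}
In the Hilbert case, suppose that $\pp$ has an invariant probability measure.
\begin{enumerate}[(i)]
\item If some invariant probability measure has a finite first moment, then for every initial law
\[
\frac1n\sum_{k<n}X_k\wto\int x\dd\Pi(x)\quad\text{weakly in $\cH$, a.s.}
\]
\item Let $\phi$ be bounded and weakly sequentially continuous. Then $\E\phi(X_n)\to\E\int\phi\dd\Pi$ in the Ces\`aro sense. The sequence itself converges if and only if $\E\phi(X_{n+1})-\E\phi(X_n)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Some $\pi_0\in\Erg$ has a finite first moment. Couple $X$ with a stationary chain $Y$ of law $\pi_0$. By Birkhoff's theorem, a.s.\ the norm is uniformly integrable with respect to $(L^Y_n)$. Since $\sup_n\|X_n-Y_n\|<\infty$ a.s., the same is true for $(L_n)$. Lemma~\ref{lem:hilbert}, applied to truncated norms of finite rank projections, shows that $\Pi$ has a finite first moment. Applied to truncations of $\langle u,\cdot\rangle$, it gives the convergence.

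(ii) By Theorem~\ref{thm:ergodic} and dominated convergence, $\E\int\phi\dd L_{I_n}\to\E\int\phi\dd\Pi$ for every sequence of windows. If the increments of $\E\phi(X_n)$ tend to zero, take $I_n=[n,n+l_n)$ with $l_n\to\infty$ so slowly that $\E\int\phi\dd L_{I_n}-\E\phi(X_n)\to0$. The converse is clear.
\end{proof}

\section{Asymptotically parallel walks and convergence in law}\label{sec:parallel}

In this section we are in the Hilbert case. A rotation has zero curvature and its iterates do not converge, so an additional condition is needed for the last iterate. We use a stochastic version of the strong nonexpansiveness of Bruck and Reich \cite{BR}.

\begin{definition}\label{def:parallel}
The walk $\pp$ is \emph{asymptotically parallel} if it has a nonexpansive coupling such that, from every initial pair, the differences $D_n=X_n-Y_n$ satisfy $\|D_{n+1}-D_n\|\to0$ in probability.
\end{definition}

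\begin{example}\label{ex:averaged}
Let $X_{n+1}=T_n(X_n)$, where the $T_n$ are i.i.d.\ averaged maps with a common constant. Using the same maps for both chains gives $\|D_{n+1}\|^2+c\|D_{n+1}-D_n\|^2\le\|D_n\|^2$ for some $c>0$. So the walk is asymptotically parallel. This covers random projections onto convex sets with no common point, and the stochastic proximal point and Douglas--Rachford methods.
\end{example}

\begin{theorem}[Splitting and convergence in law]\label{thm:splitting}
Let $\pp$ be asymptotically parallel and have an invariant probability measure. Fix $\pi_0\in\Erg$. Let $(X_n,Y_n)$ be the coupled chain of Definition~\ref{def:parallel}, with any initial law such that $Y_0\sim\pi_0$. Then:
\begin{enumerate}[(i)]
\item there is a random vector $a\in\cH$ such that $\Pi=\pi_0*\delta_a$ a.s., and
\[
\langle u,X_n-Y_n-a\rangle\to0\quad\text{in probability, for every }u\in\cH;
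\]
\item every ergodic measure is a translate of $\pi_0$;
\item $\Law(X_n)\wto\pi_0*\Law(a)$, and this limit is invariant.
\end{enumerate}
\end{theorem}

\begin{remark}
In the long run the chain is thus, in the weak sense, a fixed stationary process plus a random constant. The starting point affects only the constant. For the walks of Example~\ref{ex:averaged} in $\R^d$, convergence in law and the translation structure go back to Hermer, Luke and Sturm \cite{HLS}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:splitting}]
(i) Choose $l_n\to\infty$ so slowly that $\max_{k<l_n}\|D_{n+k}-D_n\|\to0$ in probability, and let $I_n=[n,n+l_n)$. Since $Y$ is stationary and ergodic, $\W_\psi(L^Y_{I_n},\pi_0)\to0$ in probability. As $\W_\psi$ is invariant under translations,
\begin{equation}\label{eq:window}
\W_\psi(L_{I_n},\pi_0*\delta_{D_n})\to0\quad\text{in probability.}
\end{equation}
By Theorem~\ref{thm:ergodic}, every subsequence has a further subsequence along which, a.s., the distance in \eqref{eq:window} tends to zero and $L_{I_n}\wto\Pi$. Along it, a.s.,
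\[
e^{i\langle u,D_n\rangle}\,\widehat\pi_0(u)\to\widehat\Pi(u)\quad\text{for all }u\in\cH.
\]
The sequence $(D_n)$ is a.s.\ bounded, and each weak cluster point $b$ along this subsequence satisfies $\pi_0*\delta_b=\Pi$. No probability measure is invariant under a nonzero translation. Hence this equation has a unique solution $a$, which does not depend on the subsequence. So $D_n\wto a$ a.s.\ along the subsequence, and (i) follows.

(ii) If $X_0$ has law $\pi\in\Erg$, then $\Pi=\pi$, and (i) applies.

(iii) Fix $u\in\cH$ and let $\phi=e^{i\langle u,\cdot\rangle}$. First take $X_0$ of law $\pi_0$ and independent of $Y_0$. Then $\Pi=\pi_0$ and $a=0$, so
\begin{equation}\label{eq:mixing}
\int|P^n\phi-\widehat\pi_0(u)|\dd\pi_0\le\E|P^n\phi(X_0)-P^n\phi(Y_0)|\le\E|\phi(X_n)-\phi(Y_n)|\to0.
\end{equation}
Now return to a general initial law. If $Z$ is a bounded measurable function of the coupled chain up to time $m$, then \eqref{eq:mixing} gives
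\[
\E\big(Z\phi(Y_n)\big)=\E\big(Z\,P^{n-m}\phi(Y_m)\big)\to\widehat\pi_0(u)\,\E Z.
\]
By approximation in $L^1$, the same limit holds for $Z=\phi(a)$. With (i), we obtain
\[
\E\phi(X_n)=\E\big(\phi(a)\phi(Y_n)\big)+o(1)\to\widehat\pi_0(u)\,\E\phi(a).
\]
Since $X_n=Y_n+D_n$ is bounded in probability, Lemma~\ref{lem:hilbert} gives the convergence. The limit is the mean of the invariant measures $\Pi$, so it is invariant.
\end{proof}

\section{Application: Closed loop distributions up to the critical sensitivity}\label{sec:application}

We return to \eqref{eq:equilibrium}, with $\cH$ separable and the data in a complete separable metric space $\Xi$.

\begin{assumption}\label{ass:SFB}
There are constants $L>\mu\ge0$ and $\beta,\tau\ge0$, with $\beta\tau\le\mu$, such that:
\begin{enumerate}[(a)]
\item $A:\cH\rightrightarrows\cH$ is maximal monotone;
\item $B(\cdot,\xi)-\mu\,\mathrm{Id}$ is $\frac1{L-\mu}$-cocoercive for every $\xi\in\Xi$;
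\item $B(x,\cdot)$ is $\beta$-Lipschitz, and $\W_1(\mm_x,\mm_y)\le\tau\|x-y\|$, for all $x,y\in\cH$.
\end{enumerate}
\end{assumption}

Item (b) holds when $B(\cdot,\xi)$ is the gradient of a $\mu$-strongly convex $L$-smooth function. Note that it is imposed on each sample, whereas \cite{EFA} assumes strong monotonicity of the mean operator. We take $\X=\overline{\dom A}$, which is closed and convex, and let $\pp$ be the kernel of \eqref{eq:SFB} on $\X$. When the expectations exist, we write $B_{\mm}(x)=\E_{\xi\sim\mm}B(x,\xi)$ and $G(x)=B_{\mm_x}(x)$. For facts on monotone operators, see \cite{BC}.

\subsection{Curvature of the algorithm}
When $\beta\tau=\mu>0$, a single step may increase the distance between two coupled chains, so Example~\ref{ex:averaged} does not apply.

\begin{proposition}\label{prop:SFB}
Under Assumption~\ref{ass:SFB}, let $0<\eta<2/(L+\mu)$. Then $\pp$ has curvature at least $\eta(\mu-\beta\tau)\ge0$ and is asymptotically parallel.
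\end{proposition}

\begin{proof}
Let $\theta=\eta\mu\in[0,1)$, and write $\mathrm{Id}-\eta B(\cdot,\xi)=(1-\theta)N_\xi$, where
\[
N_\xi=\mathrm{Id}-\frac{\eta}{1-\theta}\big(B(\cdot,\xi)-\mu\,\mathrm{Id}\big).
\]
The condition on $\eta$ reads $\eta(L-\mu)/(1-\theta)<2$. So the maps $N_\xi$ are averaged with a common constant. Couple two chains by drawing $(\xi_n,\zeta_n)$ from a measurably chosen optimal coupling of $\mm_{X_n}$ and $\mm_{Y_n}$. Put
\[
U_n=N_{\xi_n}X_n-N_{\xi_n}Y_n,\qquad
e_n=\eta\big(B(Y_n,\zeta_n)-B(Y_n,\xi_n)\big),\qquad
V_n=(1-\theta)U_n+e_n.
\]
Then $V_n$ is the difference of the two arguments of $J_{\eta A}$, which is firmly nonexpansive. Hence, for some $c>0$,
\begin{equation}\label{eq:firm}
\|U_n\|^2+c\|U_n-D_n\|^2\le\|D_n\|^2,\qquad
\|D_{n+1}\|^2+\|D_{n+1}-V_n\|^2\le\|V_n\|^2.
\end{equation}
In particular,
\begin{equation}\label{eq:chain}
\|D_{n+1}\|\le\|V_n\|\le(1-\theta)\|U_n\|+\|e_n\|\le(1-\theta)\|D_n\|+\|e_n\|.
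\end{equation}
Given the past, $\|e_n\|$ has mean at most $\eta\beta\tau\|D_n\|\le\theta\|D_n\|$. This proves the curvature bound.

Fix the initial pair, and let $s_n\ge0$ be the difference between the two ends of \eqref{eq:chain}. Then $\E s_n\le\E\|D_n\|-\E\|D_{n+1}\|$, so $\sum_n s_n<\infty$ a.s. Also, $\|D_n\|$ converges a.s.\ to some $\delta$. From \eqref{eq:chain} we deduce successively
\[
\|e_n\|\to\theta\delta,\qquad\|V_n\|\to\delta,\qquad\|U_n\|\to\delta.
\]
By \eqref{eq:firm}, $U_n-D_n\to0$ and $D_{n+1}-V_n\to0$. Expanding $\|V_n\|^2$ gives $\langle U_n,e_n\rangle\to\theta\delta^2$. Therefore $\|V_n-U_n\|^2=\|e_n-\theta U_n\|^2\to0$, and so $D_{n+1}-D_n\to0$ a.s.
\end{proof}

\subsection{Convergence properties}

\begin{theorem}\label{thm:SFB}
Under Assumption~\ref{ass:SFB}, let $0<\eta<2/(L+\mu)$. Either \eqref{eq:SFB} escapes as in Theorem~\ref{thm:existence}(b), or there is an ergodic measure $\pi_0$ with the following property. For every initial law there is a random vector $a$ such that
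\[
L_n\wto\pi_0*\delta_a\quad\text{a.s.},\qquad\Law(X_n)\wto\pi_0*\Law(a).
\]
If $\dom A$ is bounded, the second case occurs and $\frac1n\sum_{k<n}X_k$ converges weakly a.s.\ to a random point $\bar x_\eta$. If moreover $\E_{\xi\sim\mm_x}\|B(x,\xi)\|^2\le M^2$ on $\X$, then a.s.
\begin{equation}\label{eq:gap}
\langle w+G(z),\bar x_\eta-z\rangle\le\frac\eta2\,(M+\|w\|)^2\quad\text{for all }z\in\dom A,\ w\in A(z).
\end{equation}
\end{theorem}

\begin{proof}
Everything except \eqref{eq:gap} follows from Proposition~\ref{prop:SFB}, Theorems~\ref{thm:existence}--\ref{thm:splitting} and Corollary~\ref{cor:baillon}, with $\bar x_\eta=\int x\dd\Pi(x)$. Since $z=J_{\eta A}(z+\eta w)$, we have
\[
\E_x\|X_1-z\|^2\le\|x-z\|^2-2\eta\langle w+G(x),x-z\rangle+\eta^2(M+\|w\|)^2.
\]
An optimal coupling of $\mm_x$ and $\mm_z$ gives $\langle G(x)-G(z),x-z\rangle\ge(\mu-\beta\tau)\|x-z\|^2\ge0$. We may therefore replace $G(x)$ by $G(z)$ above. Integrating against the invariant measure $\Pi$ yields \eqref{eq:gap}.
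\end{proof}

\begin{remark}
The operator $G$ is monotone and Lipschitz, so $A+G$ is maximal monotone. Hence every weak cluster point, as $\eta\to0$, of points satisfying \eqref{eq:gap} solves \eqref{eq:equilibrium}.
\end{remark}

The first example below shows that the limit can be random. The second, based on a map of Kakutani \cite{Kakutani}, shows that the range $\rho\le1$ is exact.

\begin{example}\label{ex:bernoulli}
Let $\cH=\R$, let $A$ be the normal cone of $[0,1]$, and let $B(x,\xi)=x-\xi$. Let $\mm_x$ be the Bernoulli law whose mean is the projection of $x$ on $[0,1]$. Then $\rho=1$, and every point of $[0,1]$ is an equilibrium. For $\eta\in(0,1)$, the iterates $X_{n+1}=(1-\eta)X_n+\eta\xi_n$ form a bounded martingale. It tends to $1$ with probability $X_0$ and to $0$ otherwise, so $\Erg=\{\delta_0,\delta_1\}$. Note that $\W_2(\pp_0,\pp_x)\ge\eta\sqrt x$.
\end{example}

\begin{example}\label{ex:kakutani}
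Let $\cH=\ell^2$, with basis $(\mathbf e_j)_{j\ge1}$ and right shift $R$. For $0<\varepsilon\le1$, put
\[
T(x)=\varepsilon(1-\|x\|)\mathbf e_1+Rx.
\]
This map preserves the unit ball and is $\sqrt{1+\varepsilon^2}$-Lipschitz. Let $A$ be the normal cone of the ball, $B(x,\xi)=x-\xi$ and $\mm_x=\delta_{T(x)}$, so that $\rho=\sqrt{1+\varepsilon^2}$. For $\eta\in(0,1)$, the algorithm iterates the map $(1-\eta)\mathrm{Id}+\eta T$.

Suppose that $\pi$ is an invariant probability measure, with barycenter $b$. Then $b=Rb+\varepsilon\lambda\mathbf e_1$, where $\lambda=\int(1-\|x\|)\dd\pi(x)$. All coordinates of $b$ equal $\varepsilon\lambda$, so $\lambda=0$ and $\pi$ is carried by the unit sphere. But the algorithm maps the sphere into the open ball, since $Rx\ne x$ there. Hence there is no invariant probability measure, although $\dom A$ is bounded.
\end{example}

\subsection{Related first-order dynamics}
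Consider the first-order system of \cite{EFA} with $A=0$, driven by an $\cH$-valued Wiener process $W$ with trace class covariance:
\begin{equation}\label{eq:SDE}
\mathrm dX_t+B_{\mm_{X_t}}(X_t)\dd t=\mathrm dW_t.
\end{equation}
Here a condition on the mean operators is enough.

\begin{proposition}\label{prop:SDE}
Suppose that Assumption~\ref{ass:SFB} holds, with (b) required only of the operators $B_{\mm_y}$, $y\in\cH$, which we assume to be well defined. Suppose that one solution of \eqref{eq:SDE} and one ball $K$ satisfy
\[
\limsup_{T\to\infty}\frac1T\int_0^T\Prob(X_t\in K)\dd t>0.
\]
Then for every initial law there is an invariant probability measure $\nu_\infty$ such that $\Law(X_t)\wto\nu_\infty$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Let $D=x-y$, and write $G(x)-G(y)=g_1+g_2$ with $g_1=B_{\mm_y}(x)-B_{\mm_y}(y)-\mu D$. Then $\|g_1\|^2\le(L-\mu)\langle g_1,D\rangle$. Moreover $\|g_2-\mu D\|\le\beta\tau\|D\|\le\mu\|D\|$, so $\|g_2\|^2\le2\mu\langle g_2,D\rangle$. By the Cauchy--Schwarz inequality,
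\[
\|G(x)-G(y)\|^2\le(L+\mu)\langle G(x)-G(y),D\rangle.
\]
In particular $G$ is Lipschitz, and \eqref{eq:SDE} defines a Markov semigroup $(\pp^t)$. The difference of two solutions driven by the same noise satisfies $\frac{\mathrm d}{\mathrm dt}\|D_t\|^2\le-\frac2{L+\mu}\|\dot D_t\|^2$. Hence every $\pp^t$ has nonnegative curvature and is asymptotically parallel.

Apply Theorem~\ref{thm:existence} to $\pp^1$, with the initial law $\int_0^1\Law(X_s)\dd s$ built from the given solution. It yields an invariant measure $\pi$ of $\pp^1$. Then $\int_0^1\pi\star\pp^s\dd s$ is invariant for the whole semigroup.

Now let $\nu_t$ be the laws of any solution. They are bounded in probability, by comparison with a stationary solution. For each integer $j\ge1$, Theorem~\ref{thm:splitting} shows that $(\nu_{n/j})_n$ converges to an invariant measure of $\pp^{1/j}$. The limit $\nu_\infty$ does not depend on $j$, as one sees along integer times. By continuity of the paths, it is invariant for every $\pp^t$. Finally, $\sup_t\W_\psi(\nu_{t+s},\nu_t)\le\W_\psi(\nu_s,\nu_0)\to0$ as $s\to0$. So $\widehat\nu_t\to\widehat\nu_\infty$ pointwise, and Lemma~\ref{lem:hilbert} concludes the proof.
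\end{proof}

\section{Comments, extensions and future work}\label{sec:comments}

We have shown that, for walks of nonnegative curvature, uniqueness of asymptotic centers can replace compactness, both for the existence of invariant measures and for the convergence of trajectories. We close with the limits of these results and some questions.

\subsection*{Sharpness}
By Example~\ref{ex:kakutani}, Theorem~\ref{thm:existence} fails under any negative lower bound on the curvature. Assumption~\ref{ass:center} cannot be dropped, since the shift on the closed set $\{\mathbf e_j:j\ge1\}$ has no invariant probability measure. The shift on the unit ball, started at $\mathbf e_1$, shows that the convergence in Theorem~\ref{thm:ergodic} need not be narrow.

Positive frequency cannot be weakened to recurrence either. Edelstein \cite{Edelstein64} constructed an affine isometry of $\ell^2$ with an orbit that is recurrent and unbounded. It has no invariant probability measure. Indeed, a ball of mass larger than $1/2$ would meet all its images, and the orbits would be bounded.

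\subsection*{Tikhonov regularization}
For nonexpansive maps, a vanishing pull towards an anchor turns weak convergence into strong convergence. We do not know when it does so for walks, nor which invariant measure it selects.

\subsection*{Inertial algorithms}
Discretizations of the second-order systems of \cite{EFA,SEF} are Markov chains on $\cH\times\cH$. Our results apply to them whenever they have nonnegative curvature for some equivalent Hilbert norm. Identifying the damping parameters for which this happens is left open.

\subsection*{Weaker geometric assumptions}
Kirk's fixed point theorem needs only weak compactness and normal structure \cite{GK}. We do not know whether Theorem~\ref{thm:existence} holds in that generality. In $L^p$ with $1<p<\infty$ and $p\ne2$, asymptotic centers differ from weak limits. Whether $L_n$ also converges there for the weak topology remains open.

\appendix

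\section{Optimal transport}

\begin{theorem}[{see \cite[Theorems~4.1 and~5.20, Corollary~5.22]{Villani}}]\label{thm:OT}
Let $E,F$ be Polish spaces and let $k:E\times F\to[0,\infty)$ be continuous. For $\nu\in\cP(E)$ and $\sigma\in\cP(F)$, the infimum of $\int k\dd\gamma$ over the couplings $\gamma$ of $\nu$ and $\sigma$ is attained, and a minimizer can be chosen measurably in $(\nu,\sigma)$. If $k$ is bounded, the minimal value is narrowly continuous in $(\nu,\sigma)$.
\end{theorem}

\section{Ergodic decomposition}

\begin{theorem}[{see, e.g., \cite[Chapter~4]{BH}}]\label{thm:decomposition}
Every invariant probability measure of a Markov kernel on a Polish space is a mixture of ergodic ones. If $\pi$ is ergodic and $X_0\sim\pi$, then $\int\phi\dd L_n\to\int\phi\dd\pi$ a.s.\ for every $\phi\in L^1(\pi)$. In particular, $L_n\to\pi$ narrowly a.s.
\end{theorem}

\end{document}
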